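\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\graph}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\wfwr}{\texttt{wfwr}}
\newcommand{\fwr}{\texttt{fwr}}
\newcommand{\ftu}{\texttt{ftu}}
\DeclareMathOperator{\dist}{dist}

\title{\bf Sure Covering Without Repeating:\\ Delay Bounds That Hold on Every Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gripon, Skachek and Rabbat showed that \emph{forwarding without repeating} spreads a bounded number of rumors over a bounded-degree digraph, on every sample path, within a constant factor of the optimal number of synchronous rounds. We ask how small this guaranteed delay can be made by any choice of network. Consider the version they analyze, in which a vertex records only what it has sent, with a fixed number $m$ of rumors starting at one vertex. We prove that the least delay over all strongly connected $n$-vertex digraphs is $3\log_3 n+O(1)$ for $m=1$ and $(m+1)\log_2 n+O(1)$ for $m\ge2$. Over undirected graphs it is $\frac52\log_2 n$ and $(3m+1)\log_3 n$, respectively, up to $O(\log\log n)$. For one rumor we also treat two stronger rules. If a vertex also records who has called it, every network still needs $1.1\log_2 n-O(1)$ rounds. If it knows which of its neighbors are informed, some undirected graphs need only $(1+o(1))\log_2 n$ rounds. These results determine two of the three extremal constants of \emph{messy broadcasting}, introduced by Ahlswede, Haroutunian and Khachatrian in 1994, and separate the third from both.
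\end{abstract}

\section{Introduction}

We consider spreading rumors over a graph when each vertex can contact one successor per round and nobody coordinates the calls. In \emph{forwarding without repeating}, studied by Gripon, Skachek and Rabbat~\cite{GSR}, a vertex chooses its calls at random but never sends the same rumor to the same successor twice. Unlike classical random forwarding, this rule achieves \emph{sure covering}: there is a deadline that every sample path meets. For $m$ rumors, out-degree at most $d$ and diameter $D$, the deadline proved in~\cite{GSR} is $mdD$ synchronous rounds. In this paper we ask how far the deadline can be lowered, either by a better analysis or by a better network.

The question matters when the topology can be designed and the deadline is hard. On a tree the answer is easy, since in the worst run every vertex on the path to a target calls toward that target last. A designer would therefore add redundant routes, hoping that no run can delay all of them at once. We show that, for the protocol analyzed in~\cite{GSR}, no network improves on the best rooted tree by more than an additive constant.

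For one rumor, worst-case runs have been studied under the name \emph{messy broadcasting}. Ahlswede, Haroutunian and Khachatrian~\cite{AHK} defined three models. In $M_1$ a vertex knows which neighbors are informed. In $M_2$ it knows whom it has called and who has called it. In $M_3$ it knows only whom it has called. The algorithm stated in~\cite{GSR} corresponds to $M_2$, and the weaker version analyzed there corresponds to $M_3$. Let $\tau_i(n)$ be the least worst-case broadcast time in $M_i$ over undirected graphs with $n$ vertices. The bounds from~\cite{AHK} are
\[
\log_2 n\le\tau_1(n)\le\tau_2(n)\le(3+o(1))\log_3 n,\qquad
\log_2 n\le\tau_3(n)\le\bigl(\tfrac52+o(1)\bigr)\log_2 n .
\]
Later work treats particular topologies, such as hypercubes, directed tori and grids~\cite{HL,CHL,AH}. We know of no earlier improvement to any of these leading constants.

A related line of work concerns optimally scheduled broadcasting. On graphs of maximum degree $\Delta$ it takes at least $(c_\Delta-o(1))\log_2 n$ rounds, where $c_3=1.44\ldots$ and $c_\Delta\to1$ as $\Delta$ grows~\cite{CGV,BHLP}. This is tight~\cite{FP}. Such bounds apply to every run, but they give nothing beyond $\log_2 n$ when degrees are unrestricted.

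We prove the following results in the synchronous setting, with a fixed number of rumors that all start at one vertex.
\begin{itemize}
\item For the weak version, we determine the least sure covering delay over all digraphs up to $O(1)$, and over all undirected graphs up to $O(\log\log n)$ (Theorem~\ref{thm:weak}). In particular, $\tau_3(n)=\frac52\log_2 n+O(\log\log n)$. The leading term grows linearly in $m$ on every network.
\item For the full version with one rumor, every digraph needs $1.1\log_2 n-O(1)$ rounds. Over undirected graphs of maximum degree three, the least delay is $2\log_2 n+O(\log\log n)$ (Theorem~\ref{thm:full}). We do not determine the leading constant of $\tau_2(n)$.
\item In model $M_1$ the trivial lower bound is asymptotically attained: $\tau_1(n)=(1+o(1))\log_2 n$ (Theorem~\ref{thm:ftu}).
\end{itemize}
The lower bounds hold for every source, and the general ones assume nothing about degrees or cycles. Their proofs are in the spirit of Kraft's inequality: a vertex that no run can keep uninformed for long must be a likely destination of a certain random walk, and few vertices can be likely destinations.

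\section{Notation, Assumptions, and Problem Formulation}

Throughout, $\graph$ is a strongly connected digraph on $n\ge2$ vertices, without loops or parallel arcs. We write $\cS(u)$ for the set of successors of $u$, and $d(u)=|\cS(u)|$. An undirected graph is regarded as a digraph that contains the reverse of each of its arcs.

At the end of round $0$, a source $s$ holds $m$ distinct rumors and the other vertices hold none. In each of the rounds $1,2,\ldots$, a vertex may make one \emph{call}, which sends to one successor one rumor that the vertex held before the round. A vertex may receive any number of calls in a round.

Each algorithm below specifies which calls are \emph{available} to a vertex at the start of a round. In a \emph{run}, every vertex that has an available call makes one.

\begin{definition}
The \emph{sure covering delay} $\cD_{\texttt{alg}}(\graph,s)$ is the least $t$ such that, in every run of \texttt{alg}, all vertices hold all rumors at the end of round $t$.
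\end{definition}

If calls are chosen uniformly at random, as in~\cite{GSR}, every run has positive probability. The sure covering delay is then also the least deadline that is met with probability one.

The number $m$ is fixed. Constants in $O(\cdot)$ may depend on $m$, and on a degree bound when one is stated. We use the abbreviation
\[
c(k)=(k-1)m+1 .
\]

\section{Algorithms}

\subsection{Weak forwarding without repeating (\wfwr)}

A call is available to $u$ if $u$ holds the rumor and has not yet sent it to that successor. This is the version analyzed in~\cite{GSR}. For $m=1$ it is model $M_3$.

An \emph{ordering} $\pi$ ranks the successors of each vertex $u$ from $1$ to $d(u)$. Give the arc to the successor of rank $k$ the length $c(k)$, and let $\dist_\pi$ be the resulting distance.

\begin{lemma}\label{lem:run}
For every ordering $\pi$ and every vertex $v$, we have $\cD_{\wfwr}(\graph,s)\ge\dist_\pi(s,v)$.
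\end{lemma}

\begin{proof}
Number the rumors $1,\ldots,m$. Let each $u$ send rumor $j$ to its successor of rank $k$ in round $\dist_\pi(s,u)+(k-1)m+j$. Then each $u\ne s$ first receives rumor $j$ in round $\dist_\pi(s,u)+j-1$, which is early enough for all its calls. It starts calling immediately after its first reception, and it does not pause until all $md(u)$ calls are made. So the schedule is a run, and $v$ holds no rumor before round $\dist_\pi(s,v)$.
\end{proof}

For a single source, the bound $mdD$ can be sharpened by a standard pipelining argument (compare~\cite{Topkis}). The proof is in Appendix~\ref{app:upper}.

\begin{lemma}\label{lem:upper}
If $\graph$ has out-degree at most $d$ and diameter $D$, then $\cD_{\wfwr}(\graph,s)\le c(d)D+m-1$.
\end{lemma}

\subsection{Full forwarding without repeating (\fwr)}

Here $m=1$. A successor $w$ is available to an informed vertex $u$ if neither of the two has called the other in an earlier round. This is Algorithm~3 of~\cite{GSR}, and it is model $M_2$. On an undirected graph of maximum degree $\Delta$ and diameter $D$, every vertex other than $s$ makes at most $\Delta-1$ calls, so
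\begin{equation}\label{eq:fullupper}
\cD_{\fwr}(\graph,s)\le(\Delta-1)D+1 .
\end{equation}

\subsection{Forwarding to the uninformed (\ftu)}

Again $m=1$. A successor is available to an informed vertex if it is uninformed at the start of the round. Several vertices may call it simultaneously. This is model $M_1$.

\section{Sure covering with \wfwr}

\begin{theorem}\label{thm:weak}
The following bounds hold for every source $s$.
\begin{enumerate}
\item[(a)] For every strongly connected digraph,
\[
\cD_{\wfwr}(\graph,s)\ge
\begin{cases}3\log_3 n-O(1)&\text{if }m=1,\\ (m+1)\log_2 n-O(1)&\text{if }m\ge2.\end{cases}
\]
\item[(b)] For every connected undirected graph,
\[
\cD_{\wfwr}(\graph,s)\ge
\begin{cases}\frac52\log_2 n-O(1)&\text{if }m=1,\\ (3m+1)\log_3 n-O(1)&\text{if }m\ge2.\end{cases}
\]
\item[(c)] If all out-degrees equal a fixed $d\ge2$, then $\cD_{\wfwr}(\graph,s)\ge c(d)\log_d n-O(1)$.
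\end{enumerate}
For all large $n$, some digraph attains (a) within $O(1)$ from every source, and some undirected graph attains (b) within $O(\log\log n)$ from every source.
\end{theorem}

We first describe the worst ordering for a given target, using the familiar policy improvement argument from dynamic programming. It shows that a vertex can be forced to make an early call toward the target only if most of its successors lead there.

\begin{lemma}\label{lem:witness}
For each vertex $v$ there is an ordering $\pi$ such that $T_v=\dist_\pi(\cdot,v)$ has the following property. For every $u\ne v$ there is $k=k_v(u)\in\{1,\ldots,d(u)\}$ such that at least $d(u)-k+1$ successors $w$ of $u$ satisfy
\[
T_v(w)\le T_v(u)-c(k).
\]
We call these successors the \emph{witnesses} of $u$ for $v$.
\end{lemma}

\begin{proof}
Choose $\pi$ to maximize $\sum_u\dist_\pi(u,v)$. Let $\pi'$ rank the successors of each vertex by non-increasing value of $T_v$. Fix $u$, and let $w_1,\ldots,w_d$ be its successors in the order $\pi'$. For each $k$, one of the $d-k+1$ vertices $w_k,\ldots,w_d$ has $\pi$-rank at most $k$. Therefore
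\[
T_v(u)\le c(k)+T_v(w_k).
\]
Summing along paths gives $\dist_{\pi'}(\cdot,v)\ge T_v$, and the choice of $\pi$ forces equality everywhere. For $u\ne v$, the first arc of a $\pi'$-shortest path to $v$ now gives a $k$ with $T_v(u)=c(k)+T_v(w_k)$. The vertices $w_k,\ldots,w_d$ are witnesses.
\end{proof}

Next we count targets. The parameter $\epsilon$ selects between the simple random walk ($\epsilon=0$) and the non-backtracking walk ($\epsilon=1$).

\begin{lemma}\label{lem:count}
Let $\epsilon\in\{0,1\}$, where $\epsilon=1$ is allowed only if $\graph$ is undirected. Let $\kappa\ge2$ be an integer, and let $x,\theta\in(0,1)$ satisfy $x^m\le\theta$. Suppose that
\begin{equation}\label{eq:hyp}
x^{c(k)}\le\theta^{|k-\kappa|}\,\frac{d-k+1}{d-\epsilon}
\end{equation}
whenever $d$ is the out-degree of a vertex and $1+\epsilon\le k\le d$. Then $n\le Cx^{-\cD_{\wfwr}(\graph,s)}$, where $C$ depends only on $x$, $\theta$ and $\kappa$.
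\end{lemma}

\begin{proof}
For an integer $t$, put $t'=t-c(\kappa)$ and
\[
\psi_t(T)=x^T\theta^{|T-t|/m}.
\]
This is non-increasing in $T$, because $x^m\le\theta$. Let $u\ne v$ and $k=k_v(u)$. Since $c(k)-c(\kappa)=(k-\kappa)m$, every witness $w$ satisfies
\begin{equation}\label{eq:step}
\psi_{t'}(T_v(w))\ge\psi_{t'}\bigl(T_v(u)-c(k)\bigr)\ge x^{-c(k)}\theta^{|k-\kappa|}\,\psi_t(T_v(u)).
\end{equation}
If $k\ge1+\epsilon$, summing over the witnesses and using \eqref{eq:hyp} gives
\begin{equation}\label{eq:average}
\psi_t(T_v(u))\le\frac1{d(u)-\epsilon}\sum_{\substack{w\in\cS(u)\\ T_v(w)<T_v(u)}}\psi_{t'}(T_v(w)).
\end{equation}

For an arc $(u',u)$, define
\[
Z_t(u',u)=\sum_{v:\;T_v(u)<T_v(u')}\psi_t(T_v(u)),
\]
and let $Z_t$ be the maximum over all arcs. The target $v=u$ contributes $\theta^{|t|/m}$. Consider any other target $v$ in this sum. If $\epsilon=1$, then $u'$ is a successor of $u$ with $T_v(u')>T_v(u)$. Hence $k_v(u)\ge2$, and $u'$ does not appear on the right of \eqref{eq:average}. For either value of $\epsilon$, then, \eqref{eq:average} applies and involves only $d(u)-\epsilon$ successors, which do not depend on $v$. (If $d(u)=\epsilon=1$, there is no such target.) Summing over $v$ yields
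\[
Z_t\le\theta^{|t|/m}+Z_{t'} .
\]
Now $Z_t\to0$ as $t\to-\infty$, and $c(\kappa)\ge m$. So for every $t$,
\[
Z_t\le\sum_{i\ge0}\theta^{|t-ic(\kappa)|/m}\le\frac2{1-\theta}.
\]

It remains to treat the source. For every $v\ne s$, inequality \eqref{eq:average} holds at $u=s$ with the factor $2\theta^{-\kappa}/d(s)$ in front of the sum. If $k_v(s)\ge1+\epsilon$, this is because $d(s)-\epsilon\ge d(s)/2$. Otherwise $k_v(s)=1$, all successors are witnesses, and it follows from \eqref{eq:step}. Thus
\[
\sum_v\psi_t(T_v(s))\le C_0:=1+\frac{4\theta^{-\kappa}}{1-\theta}.
\]
In particular, at most $C_0x^{-t}$ vertices $v$ have $T_v(s)=t$. By Lemma~\ref{lem:run}, every $v$ has $T_v(s)\le\cD_{\wfwr}(\graph,s)$. Summing over $t$ proves the claim with $C=C_0/(1-x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
For (a) and (b), choose $\epsilon$ and $\kappa$ as below, and put $b=\kappa-\epsilon$ and $x=b^{-1/c(\kappa)}$.
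\[
\begin{array}{l|c|c|c|c|c}
&\epsilon&\kappa&b&c(\kappa)&x^m\\ \hline
\text{(a), }m=1&0&3&3&3&3^{-1/3}=0.693\ldots\\
\text{(a), }m\ge2&0&2&2&m+1&2^{-m/(m+1)}\in(0.5,\,0.63)\\
\text{(b), }m=1&1&5&4&5&4^{-1/5}=0.757\ldots\\
\text{(b), }m\ge2&1&4&3&3m+1&3^{-m/(3m+1)}\in(0.69,\,0.74)
\end{array}
\]
In each row, $(b-1)/b<x^m<b/(b+1)$. Let $F(k)=(k-\epsilon)x^{c(k)}$ for $k\ge1+\epsilon$. Then $F(\kappa)=1$, and the ratio
\[
\frac{F(k+1)}{F(k)}=\Bigl(1+\frac1{k-\epsilon}\Bigr)x^m
\]
is decreasing in $k$, greater than $1$ at $k=\kappa-1$, and less than $1$ at $k=\kappa$. Hence $\theta=\max\{F(\kappa-1),F(\kappa+1)\}$ satisfies $x^m\le\theta<1$ and $F(k)\le\theta^{|k-\kappa|}$. For $1+\epsilon\le k\le d$ we also have $(d-k+1)(k-\epsilon)\ge d-\epsilon$, so \eqref{eq:hyp} holds. Lemma~\ref{lem:count} gives $\cD_{\wfwr}(\graph,s)\ge c(\kappa)\log_b n-O(1)$, which is (a) and (b).

For (c), take $\epsilon=0$, $\kappa=d$ and $x=d^{-1/c(d)}$. Put $\theta_0=d^{\,m/c(d)-1/(d-1)}<1$. With $j=d-k\in[0,d-1]$, convexity of $j\mapsto d^{j/(d-1)}$ gives
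\[
x^{c(k)}=\theta_0^{\,j}\,\frac{d^{j/(d-1)}}d\le\theta_0^{\,j}\,\frac{j+1}d .
\]
So Lemma~\ref{lem:count} applies with $\theta=\max\{\theta_0,x^m\}$.

For the upper bound matching (a), take the generalized de Bruijn digraph~\cite{II} on $\mathbb Z_n$, with arcs $i\to bi+j$ for $0\le j<b$ and with loops deleted. Its diameter is at most $\lceil\log_b n\rceil$. For (b), we use the theorem of Bollob\'as and Fernandez de la Vega~\cite{BV}: for fixed $\kappa\ge3$ and $\kappa n$ even, almost every $\kappa$-regular graph has diameter $\log_{\kappa-1}n+O(\log\log n)$. If $\kappa n$ is odd, subdivide one edge of such a graph on $n-1$ vertices. In each case the out-degree is at most $\kappa$, and Lemma~\ref{lem:upper} completes the proof.
\end{proof}

On the binary generalized de Bruijn digraph, pipelining along a shortest-path tree delivers all rumors in at most $2\lceil\log_2 n\rceil+2(m-1)$ rounds. For $m\ge2$, the sure covering delay of \wfwr\ is larger by a factor of at least $(m+1)/2-o(1)$. So the linear dependence on $m$ in the approximation factor of~\cite{GSR} cannot be removed.

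Lemma~\ref{lem:witness} also turns the bound for trees in~\cite{GSR} into an exact formula for all strongly connected digraphs.

\begin{corollary}
For $m=1$, we have $\cD_{\wfwr}(\graph,s)=\max_vT_v(s)$, and this value can be computed in polynomial time.
\end{corollary}

\begin{proof}
In any run, $v$ is informed in round $\dist_\pi(s,v)$, where $\pi$ is the order in which the calls are made. Under every ordering, some witness of $u$ has rank at most $k_v(u)$. Induction on $T_v(u)$ therefore gives $\dist_\pi(u,v)\le T_v(u)$, and Lemma~\ref{lem:run} gives the formula. For $u\ne v$, we have $T_v(u)\le t$ exactly when, for some $k\le d(u)$, at least $d(u)-k+1$ successors have $T_v\le t-k$. This determines the sets $\{u:T_v(u)\le t\}$ successively for $t=0,1,\ldots,n^2$.
\end{proof}

\section{Sure covering with \fwr}\label{sec:full}

Under \fwr, an incoming call can remove a successor on which a vertex would have wasted a round. Arrival times are then no longer distances in a fixed weighting, and a different argument is needed.

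\begin{theorem}\label{thm:full}
Let $m=1$. The following bounds hold for every source $s$.
\begin{enumerate}
\item[(a)] For every strongly connected digraph, $\cD_{\fwr}(\graph,s)\ge1.1\log_2 n-O(1)$.
\item[(b)] For every connected undirected graph of maximum degree at most a fixed $\Delta\ge3$,
\[
\cD_{\fwr}(\graph,s)\ge\log_2 n+\log_{\Delta-1}n-O(\log\log n).
\]
For $\Delta=3$ and all large $n$, some graph attains this within $O(\log\log n)$ from every source.
\end{enumerate}
\end{theorem}

We assign a cost to each call, so that the calls a vertex receives pay for the calls it makes. The use of an exponential potential to steer an adversary goes back to Erd\H os and Selfridge~\cite{ES}.

Fix integers $Q,L\ge2$, and put
\[
p=1+\frac1{\log_2Q},\qquad \eta=L^{-1/p}.
\]
Partition each $\cS(u)$ into cyclically ordered \emph{blocks}, so that either there is only one block or all blocks have size at least $L$. Add a virtual arc $e_0$ into $s$, which carries a call in round $0$.

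For an arc $e$ into $u$, list the blocks of $u$ in cyclic order, starting with the one that contains the tail of $e$. If the tail is not in $\cS(u)$, start with an arbitrary fixed block. Delete the tail from the first block, if it is present, and call the resulting sets $A_0(e),A_1(e),\ldots$. For a function $h$ on the arcs, define
\[
(Kh)(e)=\sum_j\frac{\eta^j}{|A_j(e)|}\sum_{w\in A_j(e)}h(u,w),
\]
where an empty set contributes zero. The nonnegative matrix $K$ has row sums at most $R$, where $R=1$ if every vertex has one block and $R=1/(1-\eta)$ otherwise.

Each $h\ge0$ defines a run of \fwr, which we call the \emph{$h$-run}. When $u$ is first informed, it selects one arc $e_u$ on which a call has just arrived. It lists $A_0(e_u),A_1(e_u),\ldots$ in this order, sorting each set by non-decreasing $h(u,\cdot)$. In each later round it calls the first available vertex on its list. Write $r(e)$ for the round in which arc $e$ carries a call, with $r(e)=\infty$ if it never does. The next lemma is proved in Appendix~\ref{app:budget}.

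\begin{lemma}\label{lem:budget}
Suppose that all sets $A_j(e_u)$ have size at most $Q$. Then in the $h$-run, for every $t\ge0$,
\[
\sum_{\substack{e\text{ out of }u\\ r(e)\le t+1}}2^{-r(e)}h(e)^p\;\le\sum_{\substack{e\text{ into }u\\ r(e)\le t}}2^{-r(e)}\bigl((Kh)(e)\bigr)^p .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:full}]
For (a), take $L=128$ and $Q=256$, so that $p=9/8$. A vertex of out-degree at most $256$ has one block. The successors of any other vertex are split into blocks of sizes between $128$ and $256$. For (b), take $Q=\Delta-1$ and give every vertex one block.

Let $T=\cD_{\fwr}(\graph,s)$ and $\rho=R(1+1/T)$. Let $\mathbf 1_v$ be the indicator of the arcs into $v$, and put
\[
h_v=\sum_{i\ge0}\rho^{-i}K^i\mathbf 1_v .
\]
Then $Kh_v\le\rho h_v$, and $h_v\ge1$ on the arcs into $v$. Moreover,
\[
\sum_vh_v(e_0)\le\sum_{i\ge0}(R/\rho)^i=T+1 .
\]
So we can choose $v\ne s$ with $h_v(e_0)\le(T+1)/(n-1)$. In the $h_v$-run, let
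\[
C_t=\sum_{e:\;r(e)\le t}2^{-r(e)}h_v(e)^p,\qquad\text{so that }C_0=h_v(e_0)^p .
\]

In case (a), Lemma~\ref{lem:budget} applies at every vertex. In case (b) it applies at every $u\ne s$, because the tail of $e_u$ is a successor of $u$. In that case the calls of the source contribute at most $\bigl(\sum_wh_v(s,w)\bigr)^p\le(\Delta\rho)^pC_0\le4\Delta^2C_0$. Summing over the vertices, in both cases we obtain
\[
C_{t+1}\le BC_0+\rho^pC_t
\]
for a constant $B\ge1$. Hence $C_T\le B(T+1)\rho^{pT}C_0$. But $v$ receives a call by round $T$, so $C_T\ge2^{-T}$. Taking $p$th roots and using $(1+1/T)^T<3$, we get
\begin{equation}\label{eq:fullcount}
n-1\le3B(T+1)^2\bigl(2^{1/p}R\bigr)^T .
\end{equation}

In case (a), $\eta=2^{-56/9}<0.0134$, so $\log_2(2^{1/p}R)<8/9+0.0195<1/1.1$. The strict inequality absorbs the polynomial factor in \eqref{eq:fullcount}, which proves (a).

In case (b), $R=1$, so $T\ge p\log_2n-O(\log\log n)$. This is the stated bound. For $\Delta=3$ it is matched by \eqref{eq:fullupper}, applied to the cubic graphs of~\cite{BV} with one edge subdivided if $n$ is odd.
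\end{proof}

\section{Sure covering with \ftu}

Finally, we show that the loss of a constant factor disappears once vertices can see the states of their neighbors.

\begin{theorem}\label{thm:ftu}
Let $m=1$. For every $\gamma>0$ there is $d$ such that, for all large $n$, some $d$-regular undirected graph on $n$ vertices has $\cD_{\ftu}(\graph,s)\le(1+\gamma)\log_2n$ for every source $s$. Consequently, $\tau_1(n)=(1+o(1))\log_2n$.
\end{theorem}

\begin{proof}
Fix an even $d\ge8$. We use two known facts. There are $\delta,\beta>0$, depending only on $d$, such that almost every $d$-regular graph has the following properties.
\begin{enumerate}
\item[(i)] Every set $X$ with $|X|\le\delta n$ spans at most $(1+1/d)|X|$ edges~\cite[Section 4.6]{HLW}.
\item[(ii)] At least $\beta|X|$ edges leave every set $X$ with $|X|\le n/2$~\cite{Bol}.
\end{enumerate}
Consider any run on such a graph. Let $I_t$ and $W_t$ be the sets of informed and uninformed vertices after round $t$. After $d$ rounds, $|I_t|\ge d$. We divide the rest of the run into three phases.

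First suppose that $d\le|I_t|\le\delta n/2$. By (i), at most $4|I_t|/d$ informed vertices have all their neighbors in $I_t$. The others call in round $t+1$, along distinct edges that leave $I_t$. Since $I_t$ induces a connected graph, $I_{t+1}$ spans at least
\[
|I_t|-1+(1-4/d)|I_t|\ge(2-5/d)|I_t|
\]
edges. As $|I_{t+1}|\le\delta n$, property (i) gives $|I_{t+1}|\ge(2-7/d)|I_t|$.

Next suppose that $|I_t|>\delta n/2$ and $|W_t|>\delta n/(d+1)$. By (ii), at least $\beta\delta n/(d+1)$ edges join the two sets. The number of callers is at least $1/d$ times this, and each vertex receives at most $d$ calls. So a fixed positive fraction of all vertices is informed in each round, and this phase lasts $O(1)$ rounds.

Finally suppose that $|W_t|\le\delta n/(d+1)$. Let $Y$ be the set of vertices of $I_t$ that have a neighbor in $W_{t+1}$, so that $|Y|\le d|W_{t+1}|$. In round $t+1$, each vertex of $Y$ calls a vertex of $W_t\setminus W_{t+1}$. The set $W_t\cup Y$ spans these $|Y|$ edges, and in addition every edge that meets $W_{t+1}$. By (i),
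\[
\frac d2|W_{t+1}|+|Y|\le\Bigl(1+\frac1d\Bigr)\bigl(|W_t|+|Y|\bigr).
\]
Hence $(d/2-1)|W_{t+1}|\le(1+1/d)|W_t|$, which gives $|W_{t+1}|\le4|W_t|/d$.

Altogether, the run lasts at most
\[
\frac{\log_2n}{\log_2(2-7/d)}+\frac{\log_2n}{\log_2(d/4)}+O(1)
\]
rounds. Taking $d$ large proves the first claim. The second follows because the number of informed vertices at most doubles in each round.
\end{proof}

Table~\ref{table:summary} collects the main results. The remaining gap is the constant for \fwr\ with unrestricted degrees, which lies between $1.1$ and $3/\log_23\approx1.893$.

\begin{table}[h]
\begin{center}
\begin{tabular}{|l|l|c|c|c|}
\hline
Algorithm&Networks&Rumors&Earlier bounds&Now\\ \hline
\wfwr&directed&$1$&&$3/\log_23$\\
\wfwr&directed&$m\ge2$&&$m+1$\\
\wfwr\ ($M_3$)&undirected&$1$&$[1,\,2.5]$&$2.5$\\
\wfwr&undirected&$m\ge2$&&$(3m+1)/\log_23$\\ \hline
\fwr\ ($M_2$)&undirected&$1$&$[1,\,1.893]$&$[1.1,\,1.893]$\\
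\fwr\ ($M_2$)&undirected, degree $\le3$&$1$&$[1.44,\,2]$&$2$\\ \hline
\ftu\ ($M_1$)&undirected&$1$&$[1,\,1.893]$&$1$\\ \hline
\end{tabular}
\end{center}
\caption{Coefficient of $\log_2n$ in the synchronous sure covering delay, for the best network and the worst source, when all rumors start at that source.}
\label{table:summary}
\end{table}

\appendix

\section{Proof of Lemma~\ref{lem:upper}}\label{app:upper}

We show by induction on $\ell$ that a vertex at distance $\ell$ from $s$ holds at least $j$ rumors at the end of round $\ell c(d)+j-1$, for all $1\le j\le m$. This is clear for $s$.

Suppose it holds for a vertex $u$ at distance $\ell$. Put $a=\ell c(d)$ and $t=a+c(d)+j-1$, and let $w\in\cS(u)$. Assume that $u$ has sent fewer than $j$ rumors to $w$ by the end of round $t$.

Let $r<t$ be the last round at whose end $u$ has sent to $w$ every rumor that it holds, and let $i<j$ be the number of these rumors. If there is no such round, put $r=-1$ and $i=0$. The induction hypothesis, applied with $i+1$ rumors, gives $r\le a+i-1$.

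In each of the rounds $r+2,\ldots,t$, a call to $w$ is available, so $u$ makes some call. The number of these calls is
\[
t-r-1\ge(d-1)m+j-i .
\]
At most $(d-1)m$ of them go to other successors. So $u$ has sent at leas $i+(j-i)=j$ rumors to $w$, a contradiction. \qed

\section{Proof of Lemma~\ref{lem:budget}}\label{app:budget}

\paragraph{A numerical inequality.} For integers $1\le\sigma\le q\le Q$,
\begin{equation}\label{eq:numeric}
(q-\sigma+1)(\sigma/q)^p\ge1-2^{-\sigma}.
\end{equation}
For $\sigma=1$, the left side is $q^{1-p}\ge1/2$. For $\sigma\ge2$ we show that it is at least $1$, and for this we may increase $p$ to $1+1/\log_2q$. The left side is log-concave in $\sigma$ and equals $1$ at $\sigma=q$. At $\sigma=2$ it equals $(1-1/q)2^{1/\log_2q}$, which is at least $1$ provided that
\[
\log_2q\cdot\log_2\frac q{q-1}\le1 .
\]
This product is $1$ for $q=2$ and less than $0.93$ for $q=3$. For $q\ge4$ it is at most $\log_2q/((q-1)\ln2)\le2/(3\ln2)<1$.

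\paragraph{Reduction to level sets.} Let $f\ge0$ be a function on a nonempty finite set, and let $F(z)$ be the fraction of points at which $f>z$. Since $\int_0^zF\ge zF(z)$, we have the standard inequality
\[
(\text{mean of }f)^p=\int_0^\infty p\Bigl(\int_0^zF\Bigr)^{p-1}F(z)\,dz\ge\int_0^\infty F(z)^p\,d(z^p).
\]
Let $e$ be an arc into $u$, let $P$ be a block of $u$, and let $A_j(e)$ be the set that comes from $P$. Define the \emph{share}
\[
\lambda(e;P,z)=L^{-j}\left(\frac{|\{w\in A_j(e):h(u,w)>z\}|}{|A_j(e)|}\right)^p ,
\]
or zero if $A_j(e)$ is empty. Since $y\mapsto y^p$ is superadditive and $\eta^p=1/L$,
\[
\bigl((Kh)(e)\bigr)^p\ge\sum_P\int_0^\infty\lambda(e;P,z)\,d(z^p).
\]
Also $h(u,w)^p=\int_0^\infty\mathbf 1[h(u,w)>z]\,d(z^p)$, and $u$ never calls the tail of $e_u$. It therefore suffices to prove the following for each fixed $P$ and $z$. Let $A_j(e_u)$ be the set that comes from $P$, let $H=\{w\in A_j(e_u):h(u,w)>z\}$, and write $\lambda(e)=\lambda(e;P,z)$. Then
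\begin{equation}\label{eq:level}
\sum_{\substack{w\in H\\ r(u,w)\le t+1}}2^{-r(u,w)}\le\sum_{\substack{e\text{ into }u\\ r(e)\le t}}2^{-r(e)}\lambda(e).
\end{equation}

\paragraph{Proof of \eqref{eq:level}.} We may assume that the left side is nonzero. Put $q=|A_j(e_u)|$, $\sigma=|H|$ and $\mu=(\sigma/q)^p$. Let $U_i=A_i(e_u)$ for $i<j$, and let $U_j=A_j(e_u)\setminus H$. The list of $u$ begins with $U_0,\ldots,U_j,H$. The shares satisfy
\[
\lambda(e_u)=L^{-j}\mu,\qquad \lambda(w,u)\ge L^{i-j}\mu\quad\text{for every arc }(w,u)\text{ with }w\in U_i .
\]
For $i<j$, this holds because $P$ comes $j-i$ places after the block of $w$. For $i=j$, it holds because $P\setminus\{w\}$ contains $H$ and has at most $q$ elements.

Put $t_{-1}=r(e_u)$. For $0\le i\le j$, let $t_i\ge t_{i-1}$ be the first round after which no vertex of $U_0\cup\dots\cup U_i$ is available to $u$, and put $a_i=t_i-t_{i-1}$. The vertex $u$ calls members of $U_i$ only in rounds $t_{i-1}+1,\ldots,t_i$. So at least $|U_i|-a_i$ members of $U_i$ have called $u$ by round $t_i$.

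Let $J_i$ be the sum of $2^{t_i-r(e)}\lambda(e)$ over $e_u$ and the arcs $e$ from $U_0\cup\dots\cup U_i$ to $u$ with $r(e)\le t_i$. Then $J_{-1}=L^{-j}\mu$. Whenever $J_{i-1}\ge L^{i-j}\mu$, we have
\[
J_i\ge2^{a_i}J_{i-1}+(|U_i|-a_i)L^{i-j}\mu\ge(|U_i|+1)L^{i-j}\mu ,
\]
because $2^a-a\ge1$ for integers $a\ge0$. For $i<j$ we have $|U_i|+1\ge L$, so the induction continues up to $i=j$. By \eqref{eq:numeric}, it ends with
\[
J_j\ge(q-\sigma+1)\mu\ge1-2^{-\sigma}.
\]

The first call from $u$ to $H$ takes place in round $t_j+1$, so $t_j\le t$. The calls to $H$ take place in distinct rounds. Hence the left side of \eqref{eq:level} is at most $2^{-t_j}(1-2^{-\sigma})$, while the right side is at least $2^{-t_j}J_j$. \qed

\end{document}
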